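# Two-Sided Nagaev Inequalities with Optimal Constants for Online Stochastic Approximation Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines the tail probabilities of stochastic gradient descent and of its Polyak-Ruppert average for strongly convex objectives, when the gradient noise is state dependent and has finitely many moments. Known Nagaev-type inequalities bound these probabilities from above by a sub-Gaussian term and a polynomial term with unspecified constants. Under the same or weaker assumptions, we prove matching upper and lower bounds at every threshold from the central limit scale to infinity. The leading terms are the tail of the limiting Gaussian law and the probability that one noise vector, carried by the nonlinear gradient flow, produces the whole deviation. This gives a Nagaev inequality in which both terms have optimal constants. For regularly varying noise it gives uniform exact asymptotics, including a regime in which linearization at the minimizer predicts the wrong tail. The main tool is a dimension-free representation of the estimator as a sum of independent nonlinear responses, with a remainder that is small at all deviation levels.**

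***Index Terms*—Concentration inequalities, Gradient flow, Heavy tails, Large deviations, Stochastic gradient descent.**

## I. Introduction

An estimator computed from a data stream is usually computed only once, so its reliability depends on its tail probabilities. This paper studies these probabilities for the Stochastic Gradient Descent (SGD) algorithm of [1]. The target is

$$\omega^*=\underset{\omega\in\mathbb R^d}{\arg\min}\ F(\omega),\qquad F(\omega)=\mathbb E f(\omega,X). \tag{1}$$

Given i.i.d. copies $X_1,X_2,\ldots$ of $X$ and a deterministic $\omega_0$, the algorithm computes

$$\omega_t=\omega_{t-1}-\gamma_t\nabla f(\omega_{t-1},X_t),\qquad \gamma_t=\gamma_1t^{-\beta},\quad \beta\in(0,1). \tag{2}$$

The Polyak-Ruppert average ([2, 3]) is $\bar\omega_t=(\omega_1+\cdots+\omega_t)/t$.

For sums of i.i.d. variables $Y_i$ with mean zero and variance one, heavy-tailed deviations are understood at two levels of precision ([4]). Under a finite $q$-th moment, $q>2$, the Nagaev inequality bounds the tail by a sub-Gaussian term plus a polynomial term. If the right tail is also regularly varying, then

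$$\mathbb P\Big(\sum_{i=1}^nY_i>x\Big)=(1+o(1))\big\{1-\Phi(x/\sqrt n)+n\mathbb P(Y_1>x)\big\} \tag{3}$$

uniformly in $x\ge\sqrt n$. Results of the second kind were obtained for linear processes in [5], and for regularly varying stationary sequences, in the region where the second term dominates, in [6].

For SGD, results of the first kind are available. After the study of linear regression in [7], Zhang, Lou and Wu [8, Theorem 10] treated general strongly convex objectives. For $\beta>1/2$, $\omega_0=\omega^*$, a unit vector $\alpha$, and noise whose $r$-th moment is at most $M_r^r$ for $r\in\{2,q\}$, they proved

$$\mathbb P(|\alpha^\top(\bar\omega_t-\omega^*)|>z)\le\frac{CM_q^qt}{(tz)^q}+2\exp\Big(-\frac{C_0z^2t}{M_2^2}\Big). \tag{4}$$

Their Theorem 9 is the analogue for $\omega_t$. Related upper bounds cover contractive recursions ([9]), constant step sizes ([10]), convex problems on bounded domains ([11]), nonconvex problems ([12]) and Markovian noise ([13]). The order of the polynomial term is known to be attained in linear examples ([7, 11]).

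Results with small relative error are more restricted. Cramér-type moderate deviations were proved in [14] for constant step sizes and sub-Gaussian noise. Closest to our aim, Li, Lei, Wei and Wu [15] found the exact tail of the last iterate for constant step sizes and infinite-variance noise. For nonlinear gradients, their thresholds tend to zero and lie above the central scale, so the answer is that of the linearized recursion. Heavy-tailed sample-path large deviations on bounded time intervals, where a jump is followed by a deterministic flow, are developed in [16]. To our knowledge, no analogue of (3) is known for nonlinear SGD, and the optimal constants in (4) have not been identified.

We resolve both questions, for $\bar\omega_t$ and for $\omega_t$. Our main result, Theorem 2, is a non-asymptotic two-sided inequality that requires no regular variation. Under the assumptions of (4), it implies that for all $t\ge2$ and $z\ge t^{-1/2}$,

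$$\mathbb P(|\alpha^\top(\bar\omega_t-\omega^*)|>z)\le\Big(1+\frac{C}{(\log t)^{1/3}}\Big)\Big\{2\Phi\Big(-\frac{z\sqrt t}{\sigma_\alpha}\Big)+\frac{M_q^qt}{(\mu tz)^q}\Big\}. \tag{5}$$

Here $\sigma_\alpha^2$ is the asymptotic variance and $\mu$ is the strong convexity constant. Neither term in braces can be multiplied by a constant smaller than one. The results also cover norms and, after centering at the mean, every $\beta\in(0,1)$.

The difficulty is that a large noise vector can throw the iterate far from $\omega^*$. On the event of interest, the linearization error is then as large as the deviation itself. We therefore replace the linear approximation by a sum of independent *nonlinear* responses. Like [8, 9, 17], we start from a Doob martingale whose increments are controlled by contraction. The new step is to show that subtracting the responses makes both the large increments and the predictable variation of this martingale negligible.

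Section II presents the representation. Section III gives the two-sided inequality and the optimal constants, and Section IV treats regularly varying noise. The proofs are in Section V.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm, $\|Y\|_r=(\mathbb E|Y|^r)^{1/r}$ and $[Y]_0=Y-\mathbb EY$. Let $\mathcal F_s=\sigma(X_1,\ldots,X_s)$, $\mathbb E_s=\mathbb E(\cdot\,|\mathcal F_s)$ and $\mathcal P_s=\mathbb E_s-\mathbb E_{s-1}$. The standard normal distribution function is $\Phi$. Unless stated otherwise, the positive constants $C,c$ depend only on $\beta$, $\gamma_1$, an upper bound for $|\omega_0-\omega^*|$, and the constants in Assumptions 1–3. They may change from line to line.

## II. Nonlinear response representation

### A. Response maps

Put $h(x)=\nabla F(\omega^*+x)$ and $\varepsilon_s=-\nabla f(\omega^*,X_s)$. Let $\varepsilon$ be a generic copy of $\varepsilon_s$, with covariance matrix $\Omega$. As usual, $\mathbb E\nabla f(\omega,X)=\nabla F(\omega)$.

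**Assumption 1.** For some $\mu>0$ and all $x,y\in\mathbb R^d$, $(x-y)^\top\{h(x)-h(y)\}\ge\mu|x-y|^2$.

**Assumption 2.** For some $2<p\le q$ and positive $M_p,L_q$, we have $\|\varepsilon\|_p\le M_p$ and
$$\|\nabla f(\omega,X)-\nabla f(\omega',X)\|_q\le L_q|\omega-\omega'|,\qquad \omega,\omega'\in\mathbb R^d.$$

**Assumption 3.** With $H=\nabla^2F(\omega^*)$, we have $|h(x)-Hx|\le L_H|x|^2$ for all $x\in\mathbb R^d$.

For $p=q$ these are the assumptions of (4). Allowing $p<q$ admits heavier noise. The assumptions imply that $h$ is $L_q$-Lipschitz and that the eigenvalues of $H$ lie in $[\mu,L_q]$.

Define the gradient flow and its time integral by

$$\partial_\tau\varphi_\tau(x)=-h(\varphi_\tau(x)),\qquad\varphi_0(x)=x,\qquad\Psi(x)=\int_0^\infty\varphi_\tau(x)\,d\tau. \tag{6}$$

**Definition 1** (Response maps)**.** Fix $t$. The estimator $\widehat\omega$, its effective sample size $n$, its response maps $\psi_1,\ldots,\psi_t$ and its limiting covariance $\Sigma$ are defined as follows. In case (A), the average,

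$$\widehat\omega=\bar\omega_t,\quad n=t,\quad\psi_s(v)=\frac{\Psi(\gamma_sv)}{\gamma_s},\quad\Sigma=H^{-1}\Omega H^{-1}. \tag{7}$$

In case (L), the last iterate,

$$\widehat\omega=\omega_t,\quad n=\frac1{\gamma_t},\quad\psi_s(v)=\frac{\varphi_{(t-s)\gamma_t}(\gamma_tv)}{\gamma_t},\quad\Sigma=\int_0^\infty e^{-\tau H}\Omega e^{-\tau H}d\tau. \tag{8}$$

Thus $\psi_s(v)/n$ describes the error caused by one noise vector $v$ at time $s$, if the algorithm afterwards follows the gradient flow. Remainders will be measured with

$$\chi_r(u)=\min\{u^2,u^r\},\qquad\mathcal R(x)=x^{-q}+\mathbb E\chi_q(|\varepsilon|/x). \tag{9}$$

If $p=q$, then $\mathcal R(x)\le(1+M_q^q)x^{-q}$. If $|\varepsilon|$ is regularly varying with index in $(2,q)$, then $\mathcal R(x)\asymp\mathbb P(|\varepsilon|>x)$ as $x\to\infty$, by Karamata's theorem ([18]).

### B. Representation

**Theorem 1.** *Suppose that Assumptions 1–3 hold, and let $\kappa=\min\{\beta(\min\{p,3\}-2)/10,\ 1-\beta\}$. In either case, define $\Delta_t$ by*

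$$\widehat\omega-\mathbb E\widehat\omega=\frac1n\sum_{s=1}^t[\psi_s(\varepsilon_s)]_0+\Delta_t. \tag{10}$$

*For every even integer $r\ge q$, all $t\ge1$ and all $z>0$,*

$$\mathbb P(|\Delta_t|>z)\le C(t^\kappa nz^2)^{-r/2}+Ct^{-\kappa}\,n\mathcal R(nz), \tag{11}$$

*where $C$ may depend on $r$ but not on $d$.*

**Remark 1.** The first term in (11) places the typical size of $\Delta_t$ polynomially below $n^{-1/2}$. In case (A) with $p=q$, the second term is smaller than the polynomial term of (4) by the factor $t^{-\kappa}$, uniformly in $z$. Theorem 1 is false in general if $\psi_s(v)$ is replaced by the classical influence function $H^{-1}v$; see Remark 4. □

## III. Tail probability inequalities

### A. Two-sided inequality

Let $\mathcal A$ be a nonempty compact subset of the closed unit ball, and let $d_{\mathcal A}$ be the dimension of its span. We measure the error by
$$g(v)=\max_{\alpha\in\mathcal A}\alpha^\top v.$$
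Examples are $\alpha^\top v$, $|\alpha^\top v|$, $\max_j|v_j|$ and $|v|$. With $G\sim N(0,\Sigma)$, put

$$\mathcal G_t(z)=\mathbb P\{g(G)>z\sqrt n\},\qquad\mathcal J_t(z)=\sum_{s=1}^t\mathbb P\{g(\psi_s(\varepsilon))>nz\},\qquad\delta_t=(\log t)^{-1/3}. \tag{12}$$

In Theorems 2–4 the center $\omega^\dagger$ may always be taken to be $\mathbb E\widehat\omega$. It may also be taken to be $\omega^*$ in case (L), and in case (A) when $\beta>1/2$.

**Theorem 2.** *Under Assumptions 1–3, in either case, for all $t\ge t_0$ and $z\ge n^{-1/2}$,*

$$\mathcal J_t((1+\delta_t)z)-\mathcal E_t(z)\ \le\ \mathbb P\{g(\widehat\omega-\omega^\dagger)>z\}-\mathcal G_t(z)\ \le\ \mathcal J_t((1-\delta_t)z)+\mathcal E_t(z), \tag{13}$$

*where*
$$\mathcal E_t(z)=\frac{C}{\log t}\{\mathcal G_t(z)+n\mathcal R(nz)\}.$$
*The constants $C$ and $t_0$ depend only on the parameters listed in Section I and on $d_{\mathcal A}$.*

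**Remark 2.** There is no upper restriction on $z$, and the transition between the two leading terms is included. The matrix $\Sigma$ may be singular. For the projections considered in [8] we have $d_{\mathcal A}=1$, so the constants are free of the dimension. □

### B. Optimal constants

**Theorem 3.** *Suppose that Assumptions 1–3 hold with $p=q$. Let $K_*=\mu^{-q}$ in case (A) and $K_*=(eq\mu)^{-1}$ in case (L). For all $t\ge2$ and $z\ge n^{-1/2}$,*

$$\mathbb P\{g(\widehat\omega-\omega^\dagger)>z\}\le(1+C\delta_t)\Big\{\mathcal G_t(z)+K_*\frac{M_q^q\,n}{(nz)^q}\Big\}, \tag{14}$$

*where $C$ may depend on $d_{\mathcal A}$. Both terms are optimal in the following sense.*

*(i) For every model and every fixed $u\ge1$ with $\mathbb P\{g(G)>u\}>0$, both sides of (14) at $z=u/\sqrt n$ converge to $\mathbb P\{g(G)>u\}$.*

*(ii) For $d=1$, $g=|\cdot|$ and $z=1$, there are models indexed by $t$, satisfying the assumptions with the given constants, for which both sides are asymptotic to $K_*M_q^qn^{1-q}$.*

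**Remark 3.** Taking $g(v)=|\alpha^\top v|$ and $\sigma_\alpha^2=\alpha^\top\Sigma\alpha$ gives (5). For $z<n^{-1/2}$, bounds of the form (4) hold trivially with a small enough $C_0$. Hence (14) sharpens Theorem 10 of [8] under its own assumptions, and Theorem 9 of [8] when Assumption 3 is added.

If $p=q$ and $\sigma_\alpha>0$, then (13) and (14) also give
$$\frac{\mathbb P\{\sqrt n\,\alpha^\top(\widehat\omega-\omega^\dagger)>u\}}{\Phi(-u/\sigma_\alpha)}\to1$$
uniformly in $1\le u\le\sigma_\alpha\sqrt{(q-2)\log n}$, because $n^{1-q/2}u^{-q}=o(\Phi(-u/\sigma_\alpha))$ on this range. □

## IV. Regularly varying noise

We say that $\varepsilon$ is regularly varying with index $a$ and tail measure $\nu$ if
$$\nu_x(B):=\frac{\mathbb P(\varepsilon/x\in B)}{\mathbb P(|\varepsilon|>x)}\to\nu(B),\qquad x\to\infty,$$
for all Borel sets $B$ bounded away from zero with $\nu(\partial B)=0$, where $\nu(\lambda B)=\lambda^{-a}\nu(B)$ and $\nu\{|v|>1\}=1$. For $b>0$ define

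$$K(b)=\begin{cases}\displaystyle\int_0^1\nu\{v:g(\Psi(b\tau^{-\beta}v))>b\tau^{-\beta}\}\,d\tau&\text{in case (A)},\\[3mm]\displaystyle\int_0^\infty\nu\{v:g(\varphi_\tau(bv))>b\}\,d\tau&\text{in case (L)}.\end{cases} \tag{15}$$

**Theorem 4.** *Suppose that Assumptions 1–3 hold and that $\varepsilon$ is regularly varying with index $a\in(2,q)$. In case (L), assume also that $g=|\cdot|$ or that $\nu$ is absolutely continuous. Then, as $t\to\infty$, uniformly in $z\ge n^{-1/2}$,*

$$\mathbb P\{g(\widehat\omega-\omega^\dagger)>z\}=(1+o(1))\,\mathcal G_t(z)+\{K(n\gamma_tz)+o(1)\}\,n\mathbb P(|\varepsilon|>nz). \tag{16}$$

*Moreover, $K(0+)$ equals $\nu\{g(H^{-1}v)>1\}$ in case (A) and $\int_0^\infty\nu\{g(e^{-\tau H}v)>1\}d\tau$ in case (L). If $h(bv)/b\to H_\infty v$ as $b\to\infty$ for a matrix $H_\infty$, the same formulas with $H_\infty$ give $K(\infty)$.*

**Remark 4.** When $\inf_bK(b)>0$, (16) is an asymptotic equivalence like (3). For $g=|\cdot|$ this holds in case (L), since $|\varphi_\tau(v)|\ge e^{-L_q\tau}|v|$. It also holds in case (A) with $d=1$, since then $|\Psi(v)|\ge|v|/L_q$.

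Consider the latter case with $\beta>1/2$. There are three regimes. The tail is Gaussian up to $z$ of order $\sqrt{(\log t)/t}$. It then agrees with the tail of the sample mean of $H^{-1}\varepsilon_s$ as long as $z=o(t^{\beta-1})$. From $z\asymp t^{\beta-1}$ on, it depends on the global shape of $F$. For $\beta\le1/2$ the middle regime is absent.

For example, let $f(\omega,X)=\mu\omega^2/2+\log\cosh\omega-X\omega$ with $\mathbb EX=0$. Then $K(0+)=(\mu+1)^{-a}$ and $K(\infty)=\mu^{-a}$. At every fixed $z>0$, linearization underestimates the tail by the asymptotic factor $(1+1/\mu)^a$. □

**Remark 5.** Up to normalization, the function $K$ of case (L) appears in [15] as a deterministic diagnostic, and its limit at zero is computed there. Theorem 4 proves that it gives the actual tail in our setting. The setting of [15], with infinite variance and a weaker stability condition, is not covered here. □

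## V. Proofs

Replacing $p$ by $\min\{p,3\}$, we assume $p\le3$ in Sections V-A to V-C. For $r\ge q$ and $u,v,\lambda\ge0$, we use without comment that

$$\chi_r\le\chi_q,\qquad\chi_r(\lambda u)\le\max\{\lambda^2,\lambda^r\}\chi_r(u),\qquad\chi_r(u+v)\le2^r\{\chi_r(u)+\chi_r(v)\}.$$

### A. Lemmas

The first lemma is Burkholder's inequality [19, Theorem 21.1]. We repeat his argument to show that the constant does not depend on $d$.

**Lemma 5.** *Let $D_1,\ldots,D_t$ be square integrable martingale differences in $\mathbb R^d$, and let $V=\sum_s\mathbb E_{s-1}|D_s|^2$. For $r\ge2$,*
$$\mathbb E\chi_r\Big(\Big|\sum_sD_s\Big|\Big)\le C_r\Big\{\mathbb E\chi_r(V^{1/2})+\mathbb E\chi_r\big(\max_s|D_s|\big)\Big\}.$$

*Proof.* Let $S_k$ and $V_k$ be the partial sums, $S^*=\max_k|S_k|$ and $Y=\max\{V^{1/2},\max_s|D_s|\}$. Fix $\lambda>0$ and $0<c\le1/2$. Let $\sigma$ and $\tau$ be the first times at which $|S_k|$ exceeds $\lambda$ and $2\lambda$. The martingale transform
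$$\widetilde S=\sum_sD_s\mathbb I\{\sigma<s\le\tau,\ V_s\le c^2\lambda^2\}$$
satisfies $\mathbb E|\widetilde S|^2\le c^2\lambda^2\mathbb P(S^*>\lambda)$. On $\{S^*>2\lambda,\ Y\le c\lambda\}$ we have $|\widetilde S|=|S_\tau-S_\sigma|\ge\lambda/2$. Hence
$$\mathbb P(S^*>2\lambda)\le4c^2\mathbb P(S^*>\lambda)+\mathbb P(Y>c\lambda).$$
Integrate against $d\chi_r(\lambda)$ and take $4c^2=2^{-r-1}$. □

The next lemma is the bounded case of Zaitsev's theorem [20, Theorem 1.1].

**Lemma 6.** *Let $S$ be a finite sum of independent centered random vectors in $\mathbb R^k$, each of norm at most $\tau$. Let $G'\sim N(0,\operatorname{Cov}S)$. For every Borel set $B$ and $\lambda>0$, with $B^\lambda$ the $\lambda$-neighborhood of $B$,*
$$\max\{\mathbb P(S\in B)-\mathbb P(G'\in B^\lambda),\ \mathbb P(G'\in B)-\mathbb P(S\in B^\lambda)\}\le C_ke^{-\lambda/(C_k\tau)},$$
*where $C_k$ depends only on $k$.*

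We next collect deterministic estimates. Put $\gamma_0=\gamma_1$ and $\Gamma_{s,k}=\gamma_{s+1}+\cdots+\gamma_k$. For fixed $c>0$ and $\lambda\ge0$, and all $0\le s\le k$,

$$\gamma_s^\lambda e^{-c\Gamma_{s,k}}\le C\gamma_k^\lambda,\qquad\gamma_s\sum_{j\ge s}e^{-c\Gamma_{s,j}}\le C,\qquad\sum_{j=1}^k\gamma_j^{1+\lambda}e^{-c\Gamma_{j,k}}\le C\gamma_k^\lambda. \tag{17}$$

The first bound holds because $\log(\gamma_{j-1}/\gamma_j)=O(1/j)=o(\gamma_j)$. The others follow from the first by comparison with $\int_0^\infty e^{-c\tau/2}d\tau$. Since $\gamma_k\to0$, it follows that for nonnegative $u_k$ and $A$,

$$u_k\le(1-\tfrac32\mu\gamma_k+C\gamma_k^2)u_{k-1}+A\gamma_k^2\ \ (k>s)\quad\Longrightarrow\quad u_k\le C(e^{-\mu\Gamma_{s,k}}u_s+A\gamma_k). \tag{18}$$

The flow satisfies

$$|\varphi_\tau(x)-\varphi_\tau(y)|\le e^{-\mu\tau}|x-y|,\qquad|\varphi_\tau(x)-e^{-\tau H}x|\le Ce^{-\mu\tau}\min\{|x|,|x|^2\}. \tag{19}$$

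The first bound follows from Assumption 1. For the second, apply Assumption 3 in the identity $\varphi_\tau(x)-e^{-\tau H}x=\int_0^\tau e^{-(\tau-u)H}\{H\varphi_u(x)-h(\varphi_u(x))\}du$.

Put $\theta_k=\omega_k-\omega^*$, $\eta(x,X)=h(x)-\nabla f(\omega^*+x,X)+\nabla f(\omega^*,X)$ and $\eta_k=\eta(\theta_{k-1},X_k)$. Then $\mathbb E\eta(x,X)=0$, $\eta(0,X)=0$ and $\|\eta(x,X)-\eta(y,X)\|_q\le2L_q|x-y|$. The iteration can be written in two ways:

$$\theta_k=\theta_{k-1}-\gamma_kh(\theta_{k-1})+\gamma_k(\varepsilon_k+\eta_k), \tag{20}$$

$$\theta_k=e^{-\gamma_kH}\theta_{k-1}+\gamma_k\{\varepsilon_k+\eta_k+\rho_k(\theta_{k-1})\}. \tag{21}$$

Here $\rho_k(x)=Hx-h(x)+\gamma_k^{-1}(I_d-\gamma_kH-e^{-\gamma_kH})x$ is $C$-Lipschitz and satisfies

$$|\rho_k(x)|\le C(\gamma_k|x|+\min\{|x|,|x|^2\}). \tag{22}$$

Let $\theta_k^{s,x}$ be the recursion started from $x$ at time $s$, and let $m_{s,k}(x)=\mathbb E\theta_k^{s,x}$.

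**Lemma 7.** *For $0\le s\le k$, $x,y\in\mathbb R^d$ and $\lambda>0$:*

*(a) $\|\theta_k^{s,x}-\theta_k^{s,y}\|_2\le Ce^{-\mu\Gamma_{s,k}/2}|x-y|$.*

*(b) $\|\theta_k^{s,x}\|_p\le C(e^{-\mu\Gamma_{s,k}/2}|x|+\gamma_k^{1/2})$. In particular, $\|\theta_k\|_p\le C\gamma_k^{1/2}$.*

*(c) $|m_{s,k}(x)-\varphi_{\Gamma_{s,k}}(x)|\le C\gamma_s^{1/2}(1+|x|)$.*

*(d) $|m_{s,k}(x)-e^{-\Gamma_{s,k}H}x|\le C(\gamma_s+|x|^2)$, and $|\mathbb E\theta_k|\le C\gamma_k$.*

*(e) $\mathbb E\chi_q(|\theta_k|/\lambda)+\mathbb E\chi_q(|\eta_{k+1}|/\lambda)\le C\gamma_{k+1}\mathcal R(\lambda)$.*

*Proof.* By [8, Proposition 1], $\|\xi+\zeta\|_r^2\le\|\xi\|_r^2+(r-1)\|\zeta\|_r^2$ whenever $r\ge2$ and $\mathbb E(\zeta|\xi)=0$. Also,
$$|x-y-\gamma\{h(x)-h(y)\}|^2\le(1-2\mu\gamma+L_q^2\gamma^2)|x-y|^2.$$
Applied to (20), these inequalities show that the squares of the left sides of (a) and (b) satisfy (18), with $A=0$ and $A=C$ respectively.

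For (c), the points $x_k=\varphi_{\Gamma_{s,k}}(x)$ satisfy $|x_k-x_{k-1}+\gamma_kh(x_{k-1})|\le C\gamma_k^2|x|$. Put $u_k=\|\theta_k^{s,x}-x_k\|_2^2$. Young's inequality and (b) give
$$u_k\le(1+\mu\gamma_k/2)(1-2\mu\gamma_k+L_q^2\gamma_k^2)u_{k-1}+C\gamma_k^2(1+|x|^2).$$
Now apply (18) with $u_s=0$.

For (d), iterating (21) gives
$$m_{s,k}(x)-e^{-\Gamma_{s,k}H}x=\sum_{j=s+1}^k\gamma_je^{-\Gamma_{j,k}H}\,\mathbb E\rho_j(\theta_{j-1}^{s,x}).$$
By (22) and (b), each expectation has norm at most $C(\gamma_s+|x|^2)$, and at most $C\gamma_j$ when $(s,x)=(0,\theta_0)$. Both claims follow from (17).

For (e), let $\theta'_k$ solve (20) from $\theta_0$, with $\varepsilon_k$ replaced by $\varepsilon'_k=[\varepsilon_k\mathbb I\{|\varepsilon_k|\le\lambda\}]_0$ and $\eta_k$ replaced by $\eta(\theta'_{k-1},X_k)$. The argument for (a) and (b) gives
$$\|\theta'_k\|_q^2\le C\gamma_k(1+\|\varepsilon'_1\|_q^2),\qquad\|\theta_k-\theta'_k\|_2^2\le C\gamma_k\mathbb E|\varepsilon|^2\mathbb I\{|\varepsilon|>\lambda\}.$$
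Therefore
$$\mathbb E\chi_q(|\theta_k|/\lambda)\le C\lambda^{-q}\mathbb E|\theta_k'|^q+C\lambda^{-2}\mathbb E|\theta_k-\theta_k'|^2\le C\gamma_{k+1}\mathcal R(\lambda).$$
Finally, $\mathbb E_k\chi_q(|\eta_{k+1}|/\lambda)\le\min_{r\in\{2,q\}}\mathbb E_k|\eta_{k+1}/\lambda|^r\le\chi_q(2L_q|\theta_k|/\lambda)$. □

### B. Proof of Theorem 1

Write $T=n(\widehat\omega-\omega^*)=\sum_{k=1}^tA_k\theta_k$. In case (A), $A_k=1$, and we set $w_s=1$. In case (L), $A_k=n\mathbb I\{k=t\}$, and we set $w_s=e^{-\mu\Gamma_{s,t}/8}$. Put
$$\iota=\frac{p-2}{20}\le\frac1{20},\qquad N=nt^{-\kappa},\qquad\mathcal H(x)=(N/x^2)^{r/2}+N\mathcal R(x).$$
In both cases $w_s\le1$, and (17) gives, for $s\le k\le t$,

$$w_k\le w_se^{\mu\Gamma_{s,k}/8},\qquad\gamma_s\sum_{j=s}^tA_je^{-\mu\Gamma_{s,j}/4}\le Cw_s,\qquad\sum_{j=1}^tw_j^2\gamma_j^{2\iota}\le Cn\gamma_t^{2\iota}\le CN. \tag{23}$$

Define
$$U_s(x)=\sum_{k=s}^tA_km_{s,k}(x),\qquad\widetilde\psi_s(v)=\sum_{k=s}^tA_k\varphi_{\Gamma_{s,k}}(\gamma_sv),\qquad\Theta=T-\sum_{s=1}^t\widetilde\psi_s(\varepsilon_s),$$
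and let $D_s=\mathcal P_s\Theta$. By Lemma 7(a), (19) and (23),

$$|U_s(x)-U_s(y)|\le Cw_s\gamma_s^{-1}|x-y|,\qquad|\widetilde\psi_s(v)|\le Cw_s|v|. \tag{24}$$

Let $I_s=\mathbb I\{|\theta_{s-1}|>\gamma_s^{1/2-\iota}\}$, which is $\mathcal F_{s-1}$-measurable. We shall apply Lemma 5 to $(D_s/x)$. Step 1 bounds the increments. Steps 2 and 3 bound the predictable variation at the times with $I_s=0$ and $I_s=1$, respectively.

*Step 1: The increments.* We claim that if $|y|\le C\gamma_s^{3/8}$, then for all $v$,

$$|U_s(y+\gamma_sv)-U_s(y)-\widetilde\psi_s(v)|\le Cw_s(\gamma_s^{1/16}|v|+\gamma_s^{-3/8}). \tag{25}$$

Write $\gamma=\gamma_s$, $u=\gamma v$ and $E_k=|m_{s,k}(y+u)-m_{s,k}(y)-\varphi_{\Gamma_{s,k}}(u)|$. We have three bounds:
$$E_k\le Ce^{-\mu\Gamma_{s,k}/2}|u|,\qquad E_k\le C(\gamma^{3/8}+\gamma^{1/2}|u|),\qquad E_k\le C(\gamma^{3/4}+|u|^2).$$
The first follows from Lemma 7(a) and (19). The second follows from parts (a)–(c), after comparing $m_{s,k}(y+u)$ with $m_{s,k}(u)$. The third follows from part (d) and (19).

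Suppose that $|u|\ge\gamma^{5/8}$. Use the second bound if $|u|\ge\gamma^{1/4}$ and the third otherwise. Either way $E_k\le C\gamma^{1/8}|u|$, and the geometric mean with the first bound is $Ce^{-\mu\Gamma_{s,k}/4}\gamma^{1/16}|u|$. If $|u|<\gamma^{5/8}$, use the first bound alone. Thus, for all $u$,
$$E_k\le Ce^{-\mu\Gamma_{s,k}/4}(\gamma^{1/16}|u|+\gamma^{5/8}).$$
Summing with (23) proves (25).

Put $y_s=\theta_{s-1}-\gamma_sh(\theta_{s-1})$. By the Markov property,
$$D_s=\zeta_s-\mathbb E_{s-1}\zeta_s,\qquad\zeta_s=U_s(\theta_s)-U_s(y_s)-\widetilde\psi_s(\varepsilon_s).$$
By (20) and (24), $|\zeta_s|\le Cw_s(|\varepsilon_s|+|\eta_s|)$. Hence

$$\mathbb E_{s-1}|D_s|^2\le\mathbb E_{s-1}|\zeta_s|^2\le Cw_s^2(1+|\theta_{s-1}|^2). \tag{26}$$

When $I_s=0$, (25) applies with $y=y_s$ and $v=\varepsilon_s$. Together with (24) and (26), this yields in all cases
$$|D_s|\le C\gamma_t^{-3/8}+Cw_s\{(\gamma_s^{1/16}+I_s)|\varepsilon_s|+|\eta_s|+|\theta_{s-1}|\}.$$
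The indicator $I_s$ is independent of $\varepsilon_s$, and $\mathbb EI_s\le C\gamma_s^{2\iota}$ by Chebyshev's inequality. Also $\gamma_t^{-3/4}\le Cn\gamma_t^{1/4}\le CN$. Lemma 7(e) and (23) now give, for $x>0$,

$$\mathbb E\chi_r\big(\max_s|D_s|/x\big)\le C(N/x^2)^{r/2}+C\sum_sw_s^2\gamma_s^{2\iota}\mathcal R(x)\le C\mathcal H(x). \tag{27}$$

*Step 2: Variation near the minimizer.* We first show that

$$\mathbb E_{s-1}\sum_{k=s}^t|D_k|^2=\mathbb E_{s-1}|\Theta-\mathbb E_{s-1}\Theta|^2\le CN\qquad\text{on }\{I_s=0\}. \tag{28}$$

In proving (28), all moments are conditional on $\mathcal F_{s-1}$. Lemma 7(b) and (17) give $\|\theta_{k-1}\|_p\le C\gamma_k^{1/2-\iota}$ for $k\ge s$. Put $Q_k=\gamma_k\sum_{j=k}^tA_je^{-\Gamma_{k,j}H}$, so that $\|Q_k\|_{\rm op}\le Cw_k$. By (21), up to an $\mathcal F_{s-1}$-measurable term, $\Theta$ equals
$$\sum_{k=s}^t\{Q_k\varepsilon_k-\widetilde\psi_k(\varepsilon_k)\}+\sum_{k=s}^tQ_k\eta_k+\sum_{k=s}^tQ_k\rho_k(\theta_{k-1}).$$

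The first sum has independent terms, bounded by $Cw_k|\varepsilon_k|\min\{1,\gamma_k|\varepsilon_k|\}$ in view of (19). Its variance is at most $C\sum_kw_k^2\gamma_k^{p-2}\le CN$. The second sum has orthogonal terms and variance at most $C\sum_kw_k^2\gamma_k^{1-2\iota}\le CN$.

For the third sum, let $s\le j\le k$. By Lemma 7(a), $\mathbb E_{j-1}\rho_k(\theta_{k-1})$ is a $Ce^{-\mu\Gamma_{j,k}/2}$-Lipschitz function of $\theta_{j-1}$. The expected inner product of the centered $j$-th and $k$-th terms is therefore at most
$$Cw_jw_ke^{-\mu\Gamma_{j,k}/2}\|\rho_j(\theta_{j-1})\|_2\|\theta_{j-1}\|_2$$
in absolute value. By (22) and $\min\{|x|,|x|^2\}\le|x|^{p/2}$,
$$\|\rho_j(\theta_{j-1})\|_2\|\theta_{j-1}\|_2\le C\gamma_j^{2-2\iota}+C\gamma_j^{(1/2-\iota)(1+p/2)}\le C\gamma_j^{1+2\iota},$$
because $(1/2-\iota)(1+p/2)\ge1+5\iota-5\iota/2$. Summing over $k$ and then over $j$ gives $C\sum_jw_j^2\gamma_j^{2\iota}\le CN$. This proves (28).

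Let $Y_s=(1-I_s)\mathbb E_{s-1}|D_s|^2$ and $V'=\sum_sY_s$. For any $s$, split according to the first $k\ge s$ with $I_k=0$, an event in $\mathcal F_{k-1}$. Then (28) gives $\mathbb E_{s-1}\sum_{k\ge s}Y_k\le CN$ almost surely.

We now use the classical energy inequality argument ([21]). Since $Y_s$ is $\mathcal F_{s-1}$-measurable, we can sum out the largest index repeatedly to obtain
$$\mathbb E(V')^m\le m!\sum_{s_1\le\cdots\le s_m}\mathbb E(Y_{s_1}\cdots Y_{s_m})\le m!\,(CN)^m.$$
Taking $m=r/2$ gives

$$\mathbb E\chi_r(\sqrt{V'}/x)\le C\mathcal H(x). \tag{29}$$

*Step 3: Variation away from the minimizer.* For integers $j\ge0$ define
$$W_j=\Big(\sum_{s=1}^tw_s^2\gamma_s^{j+2\iota-1}|\theta_{s-1}|^2\Big)^{1/2}.$$
By (26), $\sum_sI_s\mathbb E_{s-1}|D_s|^2\le CW_0^2$. We prove

$$\mathbb E\chi_r(W_0/x)\le C\mathcal H(x) \tag{30}$$

by downward induction on $j$.

Fix $j_0$ with $\beta(j_0-1)>1$. Then $W_{j_0}\le C\max_sw_s|\theta_{s-1}|$, so Lemma 7(e) and (23) give $\mathbb E\chi_r(W_{j_0}/x)\le CN\mathcal R(x)$.

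Let $j<j_0$. With $\theta_0,\ldots,\theta_{s-1}$ held fixed, $\mathbb E_sW_j$ is a Lipschitz function of $\theta_s$. By the triangle inequality, Lemma 7(a), (17) and (23), its squared Lipschitz constant is at most
$$C\sum_{k=s}^{t-1}w_{k+1}^2\gamma_{k+1}^{j+2\iota-1}e^{-\mu\Gamma_{s,k}}\le Cw_s^2\gamma_s^{j+2\iota-2}.$$
Comparing its values at $\theta_s$ and $y_s$ gives
$$|\mathcal P_sW_j|\le Cw_s\gamma_s^{j/2+\iota}(1+|\varepsilon_s|+|\eta_s|+|\theta_{s-1}|).$$
Consequently,
$$\sum_s\mathbb E_{s-1}|\mathcal P_sW_j|^2\le C(N+W_{j+1}^2),\qquad\sum_s\mathbb E\chi_r(|\mathcal P_sW_j|/x)\le CN\mathcal R(x).$$
Also $\mathbb EW_j\le C\sqrt N$ by Lemma 7(b). Lemma 5 applied to $[W_j]_0/x$ yields
$$\mathbb E\chi_r(W_j/x)\le C\mathcal H(x)+C\,\mathbb E\chi_r(W_{j+1}/x).$$
After $j_0$ steps we obtain (30). Combining (27), (29) and (30) with Lemma 5 gives

$$\mathbb E\chi_r(|[\Theta]_0|/x)\le C\mathcal H(x). \tag{31}$$

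*Step 4: Replacing $\widetilde\psi_s$ by $\psi_s$.* Let $b_s=\sup_{v\ne0}|\widetilde\psi_s(v)-\psi_s(v)|/|v|$. Then $b_s\le C$, and we claim that $\sum_sb_s\le CN$.

In case (A), split the integral defining $\Psi$ at the points $\Gamma_{s,k}$, $s\le k\le t+1$, and use $|\partial_\tau\varphi_\tau(x)|\le L_qe^{-\mu\tau}|x|$. This gives
$$b_s\le\sum_{k=s}^t(L_q\gamma_{k+1}^2+\gamma_s-\gamma_{k+1})e^{-\mu\Gamma_{s,k}}+\mu^{-1}e^{-\mu\Gamma_{s,t}}.$$
We have $\gamma_s-\gamma_{k+1}\le\gamma_s(k+1-s)/s$ and $k-s\le\Gamma_{s,k}/\gamma_k$. By (17),
$$b_s\le C\{\gamma_s+(s\gamma_s)^{-1}+e^{-\mu\Gamma_{s,t}}\},\qquad\sum_sb_s\le C(t^{1-\beta}+t^\beta)\le CN.$$

In case (L), put $\tau=(t-s)\gamma_t$. For $s\ge t/2$ we have $0\le\gamma_s/\gamma_t-1\le2\tau/(t\gamma_t)$ and $0\le\Gamma_{s,t}-\tau\le2\tau^2/(t\gamma_t)$. Hence $b_s\le C(\tau+\tau^2)e^{-\mu\tau}/(t\gamma_t)$. For $s<t/2$, (19) and (24) give $b_s\le Ce^{-ct\gamma_t}$. Thus $\sum_sb_s\le Cnt^{\beta-1}\le CN$.

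The vectors $[\widetilde\psi_s(\varepsilon_s)-\psi_s(\varepsilon_s)]_0$ are independent and have norms at most $Cb_s(1+|\varepsilon_s|)$. By Lemma 5, their sum also satisfies the bound (31). Adding it to $[\Theta]_0$ gives $n\Delta_t$. Therefore, with $x=nz$,
$$\mathbb P(|\Delta_t|>z)\le\mathbb E\chi_r(n|\Delta_t|/x)\le C\mathcal H(nz),$$
which is (11). □

### C. Proof of Theorem 2

The function $g$ depends only on the orthogonal projection of its argument onto the span of $\mathcal A$. We project the estimation error, the responses and $G$ onto this space, which preserves all upper bounds on norms. Write $G=\Sigma^{1/2}Z$ with $Z$ standard normal in dimension $d_{\mathcal A}$. Constants may now depend on $d_{\mathcal A}$, and $t$ is large.

Put
$$\ell=\log t,\quad u=z\sqrt n\ge1,\quad y=u\ell^{-5},\quad\xi_s=\frac{\psi_s(\varepsilon_s)}{\sqrt n},\quad R=n\mathcal R(nz),\quad\mathcal G=\mathcal G_t(z).$$
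Call a quantity *negligible* if its absolute value is at most $C(\mathcal G+R)/\ell$.

By (19), $|\psi_s(v)|\le C\bar w_s|v|$, where $\bar w_s=1$ in case (A) and $\bar w_s=e^{-\mu(t-s)\gamma_t}$ in case (L). In both cases $\sum_s\bar w_s^2\le Cn$ and $ct^\beta\le n\le t$. Since $\chi_q(v)\le v^p$,

$$t^{-q/2}u^{-q}\le R\le Ct^{-c},\qquad\sum_s\mathbb E\chi_q(|\xi_s|/u)\le CR. \tag{32}$$

*Step 1: Reduction to independent summands.* Say that a jump occurs at $s$ if $|\xi_s|>y$. Define
$$S=\sum_s[\xi_s\mathbb I\{|\xi_s|\le y\}]_0,\qquad\Pi=\sum_s\xi_s\mathbb I\{|\xi_s|>y\},\qquad\Lambda=\sum_s\mathbb P(|\xi_s|>y).$$
Both $\Lambda$ and $|\mathbb E\Pi|/y$ are at most $\sum_s\mathbb E\chi_q(|\xi_s|/y)\le C\ell^{5q}R$. Hence $|\mathbb E\Pi|\le y$, and $\Lambda^2$ is negligible.

Apply Theorem 1 with $\kappa r\ge2q$. Then
$$\mathbb P(\sqrt n|\Delta_t|>u\ell^{-3})\le Ct^{-q}\ell^{3r}u^{-q}+Ct^{-\kappa}\ell^{3q}R,$$
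which is negligible by (32). Whenever $\omega^\dagger=\omega^*$ is allowed, Lemma 7(d) gives $\sqrt n|\mathbb E\widehat\omega-\omega^*|\le C\sqrt n\gamma_t\le Ct^{-c}$. Thus, with $\lambda_\pm=1\pm2\ell^{-3}$ and up to negligible terms,

$$\mathbb P\{g(S+\Pi)>\lambda_+u\}\le\mathbb P\{g(\widehat\omega-\omega^\dagger)>z\}\le\mathbb P\{g(S+\Pi)>\lambda_-u\}. \tag{33}$$

*Step 2: The Gaussian part.* Let $B_s=H^{-1}$ in case (A) and $B_s=e^{-(t-s)\gamma_tH}$ in case (L). By (19) and the $p$-th moment bound,
$$\mathbb E\Big|S-n^{-1/2}\sum_sB_s\varepsilon_s\Big|^2\le Cy^{2-p}n^{1-p/2}+C\gamma_t^{p-2}\le Ct^{-c}.$$
The covariance of $n^{-1/2}\sum_sB_s\varepsilon_s$ equals $\Sigma$ in case (A). In case (L) it is a Riemann sum for $\Sigma$, with error $O(\gamma_t+e^{-2\mu t\gamma_t})$. Hence
$$\|(\operatorname{Cov}S)^{1/2}-\Sigma^{1/2}\|_{\rm op}\le\|\operatorname{Cov}S-\Sigma\|_{\rm op}^{1/2}\le Ct^{-c}.$$
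Apply Lemma 6 with $\tau=2y$ and $\lambda=u\ell^{-3}/2$, and couple the two Gaussian vectors through $Z$. For every 1-Lipschitz function $\phi$ and every real $x$, we obtain

$$\mathbb P\{\phi(G)>x+u\ell^{-3}\}-Ce^{-c\ell^2}\le\mathbb P\{\phi(S)>x\}\le\mathbb P\{\phi(G)>x-u\ell^{-3}\}+Ce^{-c\ell^2}. \tag{34}$$

We claim that

$$\mathbb P\{g(S)>\lambda_\pm u\}-\mathcal G\quad\text{is negligible}. \tag{35}$$

Suppose first that $u\le t$. Then $R\ge t^{-3q/2}$, so $e^{-c\ell^2}$ is negligible. For $|\lambda-1|\le3\ell^{-3}$, the densities of $Z/\lambda$ and $Z$ have ratio $1+O(1/\ell)$ on the ball of radius $\ell$. Both laws give mass at most $Ce^{-c\ell^2}$ to its complement. Hence $\mathbb P\{g(G)>\lambda u\}-\mathcal G$ is negligible, and (34) gives (35).

If $u>t$, then $\mathcal G\le Cu^{-2q}\le CR/\ell$. Lemma 5 with $r=2q$ gives
$$\mathbb P(|S|>u/2)\le Cu^{-2q}+C\sum_s\mathbb E|\xi_s/u|^{2q}\mathbb I\{|\xi_s|\le y\}\le Cu^{-2q}+C\ell^{-5q}R.$$
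So both terms in (35) are negligible.

*Step 3: The jumps.* If $\mathcal G\ge\ell^{5q+1}R$, then $\Lambda$ is negligible. Since $\Lambda$ bounds $\mathbb P(\Pi\ne0)$ and $\mathcal J_t((1\pm\delta_t)z)$, (13) follows from (33) and (35).

Assume now that $\mathcal G<\ell^{5q+1}R$, so that $\mathcal G\le t^{-c}$. Put $\sigma^2=\max_{\alpha\in\mathcal A}\alpha^\top\Sigma\alpha$ and $g_*(v)=\max_{\alpha\in\mathcal A}|\alpha^\top v|$. Either $\sigma=0$ or $\Phi(-u/\sigma)\le\mathcal G$, so $\sigma\le Cu\ell^{-1/2}$. Since $g_*(G)\le\sigma|Z|$, (34) gives

$$\mathbb P\{g_*(S)>\delta_tu/2\}\le\mathbb P(|Z|>c\ell^{1/6})+Ce^{-c\ell^2}\le Ce^{-c\ell^{1/3}}. \tag{36}$$

Let $\mathcal B$ be the event that there are at least two jumps, or that there is a jump and $g_*(S)>3\delta_tu/4$. Deleting the $s$-th summand changes $S$ by at most $2y$ and makes it independent of $\xi_s$. Since $4y\le\delta_tu/4$, (36) implies
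$$\mathbb P(\mathcal B)\le\Lambda^2+C\Lambda e^{-c\ell^{1/3}},$$
which is negligible.

Outside $\mathcal B$ there are two possibilities. Either there is no jump and $\Pi=0$, or there is exactly one jump, at some $s$, and
$$|g(S+\Pi)-g(\xi_s)|\le g_*(S)\le3\delta_tu/4.$$
Since $2\ell^{-3}\le\delta_t/4$, it follows that
$$\mathbb P\{g(S+\Pi)>\lambda_-u\}\le\mathbb P\{g(S)>\lambda_-u\}+\mathcal J_t((1-\delta_t)z)+\mathbb P(\mathcal B).$$

For the lower bound, consider the events $\{g(S)>\lambda_+u\}$ and $\bigcup_s\{g(\xi_s)>(1+\delta_t)u\}$. Outside $\mathcal B$, the first forces no jump and the second forces exactly one. There they are disjoint, and each implies $g(S+\Pi)>\lambda_+u$. Bonferroni's inequality gives
$$\mathbb P\{g(S+\Pi)>\lambda_+u\}\ge\mathbb P\{g(S)>\lambda_+u\}+\mathcal J_t((1+\delta_t)z)-\Lambda^2-2\mathbb P(\mathcal B).$$
Together with (33) and (35), these two bounds prove (13). □

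### D. Proof of Theorem 3

In case (A), $|\psi_s(v)|\le|v|/\mu$, so Markov's inequality gives $\mathcal J_t(z)\le\mu^{-q}M_q^qn(nz)^{-q}$.

In case (L), $|\psi_s(v)|\le e^{-\mu(t-s)/n}|v|$. For $y>0$, the number of integers $j\ge0$ with $e^{-\mu j/n}y>1$ is at most
$$\Big(1+\frac n\mu\log y\Big)\mathbb I\{y>1\}\le\Big(1+\frac n{eq\mu}\Big)y^q.$$
Taking $y=|\varepsilon|/(nz)$ gives $\mathcal J_t(z)\le(1+C/n)K_*M_q^qn(nz)^{-q}$.

Since $\mathcal R(x)\le(1+M_q^q)x^{-q}$, Theorem 2 proves (14) for $t\ge t_0$. For $2\le t<t_0$, Lemma 7(d) and (e) bound the left side by $Cz^{-q}$, so (14) holds after enlarging $C$. Assertion (i) follows from (13), because $n(nz)^{-q}=n^{1-q/2}u^{-q}\to0$.

For (ii), take $f(\omega,X)=\mu\omega^2/2-X\omega$ and $\omega_0=0$. Let $X$ be symmetric, with
$$\mathbb P(|X|=x_t)=M_q^qx_t^{-q}=1-\mathbb P(X=0).$$
Here $x_t=(1+2\delta_t)\mu n$ in case (A), and $x_t=(1+2\delta_t)e^{1/q}n$ in case (L). For large $t$ these models satisfy the assumptions with the given constants.

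When $|X|=x_t$, the inequality $|\psi_s(X)|>(1+\delta_t)n$ holds for all $s$ in case (A), and whenever $t-s\le n/(q\mu)$ in case (L). Therefore
$$\mathcal J_t(1+\delta_t)\ge(1+2\delta_t)^{-q}K_*M_q^qn^{1-q}.$$
Also $\mathcal G_t(1)\le2e^{-cn}$ and $\mathcal E_t(1)=o(n^{1-q})$. The lower bound in (13) completes the proof. □

### E. Proof of Theorem 4

Put $x=nz\ge\sqrt n$ and $b=\gamma_tx$. By Karamata's theorem, $\mathcal R(x)=O(\mathbb P(|\varepsilon|>x))$. In view of Theorem 2, it suffices to prove that

$$\frac{\mathcal J_t(\lambda z)}{n\mathbb P(|\varepsilon|>x)}-K(b)\to0 \tag{37}$$

along every sequence with $t\to\infty$, $z\ge n^{-1/2}$ and $\lambda\to1$. We may pass to subsequences.

Consider vector fields $\tilde h$ that vanish at zero, are $L_q$-Lipschitz and satisfy Assumption 1. Define $\tilde\varphi$ and $\widetilde\Psi$ from $\tilde h$ as in (6), and put
$$\Xi[\tilde h](\tau,v)=\begin{cases}\tau^\beta g(\widetilde\Psi(\tau^{-\beta}v)),&0<\tau\le1,\quad\text{in case (A)},\\ g(\tilde\varphi_\tau(v)),&\tau\ge0,\quad\text{in case (L)}.\end{cases}$$
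The field $h_b(v)=h(bv)/b$ belongs to this class and has flow $\varphi_\tau(bv)/b$. Hence
$$K(b)=\int\nu\{\Xi[h_b](\tau,\cdot)>1\}\,d\tau,\qquad\frac{\mathcal J_t(\lambda z)}{n\mathbb P(|\varepsilon|>x)}=\int\nu_x\{\Xi[h_b](\tau_t,\cdot)>\lambda\}\,d\tau.$$
In the second integral, $\tau_t=\lceil t\tau\rceil/t$ and $0<\tau\le1$ in case (A). In case (L), $\tau_t=\lfloor n\tau\rfloor/n$ and $0\le\tau<t/n$, where $t/n\to\infty$.

By the Arzelà–Ascoli theorem, we may assume that $h_b$ converges locally uniformly to a field $\tilde h$ of the same class. Gronwall's inequality and the exponential decay of the flows then give $\Xi[h_b]\to\Xi[\tilde h]$ locally uniformly in $(\tau,v)$. We claim that

$$\nu\{\Xi[\tilde h](\tau,\cdot)=1\}=0\quad\text{for almost every }\tau. \tag{38}$$

In case (A), this measure equals $\tau^{-a\beta}\nu\{g\circ\widetilde\Psi=\tau^{-\beta}\}$. The level sets are disjoint, so it is positive for at most countably many $\tau$.

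In case (L) with $g=|\cdot|$, the map $\tau\mapsto|\tilde\varphi_\tau(v)|$ is strictly decreasing for $v\ne0$, and Fubini's theorem gives (38). If instead $\nu$ is absolutely continuous, note that $\{g=1\}$ is Lebesgue null, since it meets each ray at most once. Its image under the Lipschitz map $\tilde\varphi_\tau^{-1}$ is also null, which gives (38).

For each $\tau$ satisfying (38), both integrands converge to $\nu\{\Xi[\tilde h](\tau,\cdot)>1\}$. This is the extended continuous mapping theorem, applied outside a small ball around the origin.

Finally, $\Xi\le|v|/\mu$ in case (A) and $\Xi\le e^{-\mu\tau}|v|$ in case (L). Potter's bounds ([18]) therefore dominate the integrands by a constant in case (A), and by a constant multiple of $e^{-2\mu\tau}$ in case (L). Dominated convergence proves (37).

The same argument with $\tilde h(v)=Hv$ or $\tilde h(v)=H_\infty v$ gives the formulas for $K(0+)$ and $K(\infty)$. □

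## VI. Conclusion and discussion

We have shown that the SGD iterate and its average can be replaced, at all deviation levels, by sums of independent responses of the gradient flow. This gives matching upper and lower tail bounds, the optimal constants in the Nagaev inequality, and an analogue of the classical formula (3) for nonlinear stochastic approximation.

Several questions remain. The relative errors in Theorem 2 decay only logarithmically, and we have not optimized them. For the Euclidean norm its constants depend on the dimension, although those of Theorem 1 do not. The proofs also use finite variance, independent data and global strong convexity. Without the last condition $\Psi$ can grow faster than linearly, which suggests that the tail index itself may change.
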